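# Nested Logit Regret Is Catalogue-Free: At Every Fixed Depth, the Nests Set the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The best published guarantee for learning an assortment under the nested logit model is regret $\tilde O(\sqrt{MNT})$, for $T$ customers and $M$ nests of $N$ items. It covers only one layer of nests, and whether $N$ must appear was left open. We show that the number of items can be removed at every depth. For trees of any fixed depth, with scale parameters bounded away from zero, our policy has regret $\tilde O(\sqrt{MT})$. This holds for arbitrarily many items, arbitrary positive weights and unknown scales, and it is minimax optimal up to logarithms. For depth as large as $T^{o(1)}$ the regret is $\sqrt M\,T^{1/2+o(1)}$. The proof splits regret exactly into errors along root-to-nest paths. Batches of random, heavy-tailed length then let us bound each path's error separately. The condition on the scales is necessary: with one layer and smallest scale $\lambda$, the minimax regret over long horizons is $\tilde\Theta(\sqrt{MT/\lambda})$. The results are statistical, and we do not give an efficient implementation of the policy.

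## 1 Introduction

In an assortment bandit, a seller offers each customer a set of items, sees what is bought, and competes with the best fixed set. Under the multinomial logit model the optimal regret is $\Theta(\sqrt T)$, however large the catalogue (Chen, Wang and Zhou, 2018). The nested logit model allows richer substitution by arranging items in a tree of categories, or nests. For one layer of nests, Chen et al. (2021) prove an upper bound of $\tilde O(\sqrt{MNT})$ and a lower bound of $\Omega(\sqrt{MT})$. They pose the dependence on $N$ as an open problem and suspect that the factor $\sqrt N$ is necessary. For deeper trees the static problem is solved (Li, Rusmevichientong and Topaloglu, 2015), but we know of no published regret bound.

There are two obstacles to a catalogue-free bound. The first is that estimating each item, or each candidate set, costs a factor $\sqrt N$. Rounding revenues shrinks $N$, but on its own it leads to a $T^{2/3}$ rate. The second appears only in deeper trees. A top-level nest can be measured against the no-purchase option, so a one-layer problem separates into its nests. A lower nest is seen only in competition with siblings whose offers keep changing, and through the unknown scales of all its ancestors. A joint likelihood handles this dependence, but its confidence radius counts every parameter.

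We address the first obstacle through the prefix structure of optimal offers. Choice from a shorter prefix is choice from a longer one conditioned on the shorter. Extending a prefix therefore requires learning only the added band, and a band of small mass needs few samples. We address the second by offering each assortment for a random number $B$ of rounds, with $\Pr(B\ge b)=1/b$. A batch has logarithmic expected length, yet an error that takes $b$ samples to expose is exposed with probability about $1/b$. We never pool data across assortments, and the analysis can treat one path at a time.

**Contributions.** (1) We give an exact formula for the revenue overestimate of a candidate model, as a sum over paths (Lemma 1). (2) We show that random batch lengths turn counting arguments into cumulative error bounds (Lemma 2, Proposition 3). (3) We prove a regret bound at every depth in which $N$ appears only additively, and then remove $N$ altogether (Theorem 4, Corollary 5). (4) We show that dependence on the smallest scale is unavoidable (Proposition 6).

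## 2 Nested Logit Trees

Fix a known rooted tree with $M$ nests. The children of the root are nests and the no-purchase option $0$. The children of a nest are either all nests or all items, and in the second case we call the nest a *group*. This loses no generality, since items attached higher up can be wrapped in a group with their parent's scale.

Let $\pi(g)$ be the set of nests on the path to group $g$, including $g$. The *depth* is $D=\max_g|\pi(g)|$, so the usual two-level model has $D=1$. Item $j$ has a known revenue $r_j\in[0,1]$.

**Definition (Model).** A model assigns a weight $v_j>0$ to each item and a scale $\lambda_i$ to each nest, with $\lambda\le\lambda_i\le\lambda_{\mathrm{pa}(i)}$ and $\lambda_{\mathrm{root}}=1$. Given an assortment $S$, set $Q_0=0$ and
$$Q_g=\lambda_g\log\sum_{j\in S\cap g}v_j,\qquad Q_i=\lambda_i\log\sum_{c\text{ child of }i}e^{Q_c/\lambda_i}$$
for groups $g$ and higher nodes $i$. A customer starts at the root and moves from $i$ to its child $c$ with probability $e^{(Q_c-Q_i)/\lambda_i}$. Inside a group she buys an offered item with probability proportional to its weight.

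The ratio $\lambda_i/\lambda_{\mathrm{pa}(i)}$ is the usual dissimilarity parameter. Write $R(S)$ for the expected revenue. The regret $\mathrm{Reg}_T$ is $T\max_SR(S)$ minus the policy's expected revenue from $T$ independent customers.

For the assortment under discussion, $p_i$ is the probability of reaching node $i$, and $o_i=p_i/p_0$ is its odds against no purchase. We write $R_i$ for the expected revenue given that $i$ is reached. Put $\sigma_g=\lambda_{\mathrm{pa}(g)}$ for a group and $\sigma_i=\lambda_{\mathrm{pa}(i)}-\lambda_i$ for any other nest. These numbers are nonnegative and sum to one along each path. Also $\sigma_g\ge\nu$, where $\nu=1$ if $D=1$ and $\nu=\lambda$ otherwise.

Summing $Q_c-Q_i=\lambda_i\log(p_c/p_i)$ along a path, with $Q_{\mathrm{root}}=-\log p_0$, gives the share inversion of Berry (1994) for every offered group:
$$Q_g=\sum_{i\in\pi(g)}\sigma_i\log o_i. \tag{1}$$

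Throughout, $T\ge\max\{M,3\}$, $L=\ln T$, and $\lesssim$ hides absolute constants. Quantities of a candidate model carry a tilde, and those of the true model do not.

## 3 Regret Theory

Section 3.1 expresses a candidate's overestimate through local errors. Section 3.2 gives a policy that controls those errors, and Section 3.3 gives the lower bound. Appendix A contains the proofs.

### 3.1 Optimality gives an exact gap formula

**Lemma 1 (Gap formula).** *Let $S$ be optimal for a candidate model, and let $z=\tilde R(S)$.*

*(i) In each group, $S$ contains all items above some revenue threshold and none below it. Every item of $S$ has revenue at least $z$. Some optimal assortment never separates equal-revenue items of a group.*

*(ii) There are numbers $a_g\ge0$, one for each offered group, such that*
$$\sum_ga_g\le p_0,\qquad a_g\sum_{i\in\pi(g)}\frac{\tilde\sigma_i}{\tilde o_i}\le p_0, \tag{2}$$
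$$z-R(S)=\sum_ga_g\Big(1-\sum_{i\in\pi(g)}\tilde\sigma_i\frac{o_i}{\tilde o_i}\Big)+\sum_gp_g(\tilde R_g-R_g). \tag{3}$$

Part (i) is the known threshold structure (Davis, Gallego and Topaloglu, 2014; Li, Rusmevichientong and Topaloglu, 2015). It lets us merge equal-revenue items of a group by adding their weights. We do so from now on and number each group by decreasing revenue, so that optimal offers are prefixes.

Part (ii) has no remainder term. Because each $a_g$ is nonnegative, replacing the arithmetic mean in (3) by a geometric mean gives an upper bound. By (1), the logarithm of that geometric mean is linear in the candidate's parameters on one path.

### 3.2 From random batches to regret

Suppose each group has at most $N\le T$ items. Let $\mathcal E$ contain the following events: no purchase, a purchase in a given nest, and a purchase in a given interval of consecutive items of a group.

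**Policy.** Begin with all models as candidates. In batch $t=1,2,\dots$:

1. Choose a remaining candidate whose optimal revenue is within $1/T$ of the supremum over remaining candidates. If none remains, choose any model. Let $S_t$ be an optimal assortment for it.
2. Independently draw $B_t\in\{1,\dots,T\}$ with $\Pr(B_t\ge b)=1/b$. Offer $S_t$ to the next $B_t$ customers.
3. Compute the frequencies $\hat p(E)$ in this batch. Discard each candidate whose probabilities under $S_t$ satisfy $|\sqrt{\tilde p(E)}-\sqrt{\hat p(E)}|>3\sqrt{L/B_t}$ for some $E\in\mathcal E$.

For the analysis we let the policy run for $T$ full batches, which covers the horizon. All sums over $t$ range over these batches. Let $\mathcal G$ be the event that the true model is never discarded.

**Lemma 2 (Random batches).** *We have $\Pr(\mathcal G)\ge1-1/T$. Let $y_t\in[0,1]$ be determined by the true model and the history before $B_t$ is drawn. Call batch $t$ long if $B_ty_t\ge1$. If at most $\Lambda\ge1$ batches are long on $\mathcal G$, then $\mathbb E\sum_ty_t\le5\Lambda$.*

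The policy does not need to know $y_t$, so one run serves every sequence that the analysis defines. We apply the lemma to three kinds of error.

Fix a batch and a group $g$ whose offer is its first $k\ge1$ items, and write $X_j=v_1+\dots+v_j$ within that group. Let $\mu_g=\min\{p_g,p_0\}$, and call $g$ *visible* if $\mu_g\ge1/T$. The *anchor* $k_0$ is the least index with $\lfloor\log_2X_{k_0}\rfloor=\lfloor\log_2X_k\rfloor$. For a visible group define
$$\kappa_g=\max_{j\le k}\Big|\frac{\tilde X_j}{\tilde X_k}-\frac{X_j}{X_k}\Big|,\qquad \zeta_g=\tilde\lambda_g\log\tilde X_{k_0}+\tilde\lambda_g\log\frac{X_k}{X_{k_0}}-\sum_{i\in\pi(g)}\tilde\sigma_i\log o_i,$$
and set both to zero otherwise.

Finally, fix $s\ge4$. Call an offered group *overrated* if $o_g<e^{-s}\tilde o_g$ and $\sum_{i\in\pi(g)}\tilde\sigma_io_i/\tilde o_i<1$. Put
$$W_s=\binom{\lfloor8L/(\nu s)\rfloor+D}{D}.$$

**Proposition 3 (Local errors).** *The following hold for every group $g$.*

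*(a) There are $\alpha_g,\beta_g\ge0$ in each batch with $\kappa_g\le\alpha_g+\beta_g$ and*
$$\mathbb E\sum_tp_g\alpha_g^2\lesssim L^5/\lambda,\qquad \mathbb E\sum_tp_g\beta_g\lesssim NL^3.$$

*(b)* $\ \mathbb E\sum_t\mu_g\min\{1,\zeta_g^2\}\lesssim D^2L^5/\lambda$.

*(c)* $\ \mathbb E\sum_ta_g\mathbf 1[g\text{ overrated}]\lesssim e^s\nu^{-3}LNW_s$.

Part (a) concerns choice inside the group, and part (b) concerns the path above it. Part (c) covers groups that sell far less than predicted, where a batch may give only an upper bound on their probability. The two squared errors, which produce the $\sqrt T$ term, do not involve $N$.

**Theorem 4 (The catalogue enters additively).** *For every true model and every $s\ge4$,*
$$\mathrm{Reg}_T\lesssim DL^{7/2}\sqrt{\frac{e^sMT}{\nu\lambda}}+MNZ_s,\qquad Z_s=e^s\nu^{-3}L^4W_s.$$

At $s=4$ the coefficient of $\sqrt T$ is $\tilde O(D\sqrt M/\lambda)$. Since $N$ enters only additively, we can now afford to round revenues to about $\sqrt{T/M}$ levels.

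**Corollary 5 (Catalogue-free regret).** *For any number of items, the policy run on suitably rounded revenues satisfies*
$$\mathrm{Reg}_T\lesssim\frac{DL^{7/2}}{\lambda^{3/2}}\,\min\Big\{(3L/\lambda)^{D/2},\ e^{5\sqrt{L\ln(D+1)/\lambda}}\Big\}\sqrt{MT}.$$
*For $D=1$ it satisfies $\mathrm{Reg}_T\lesssim L^{7/2}\sqrt{MT/\lambda}$.*

### 3.3 When must the catalogue matter?

**Proposition 6 (Small scales are costly).** *Let $\lambda\le1/8$, let $K$ be an integer with $2\le K\le1/(\lambda\ln(1/\lambda))$, and let $T\ge MK/\lambda^2$. Take the depth-one tree with $M$ groups of $K$ items and all scales equal to $\lambda$. For suitable revenues, every policy has $\mathrm{Reg}_T\gtrsim\sqrt{MKT}$ for some choice of weights.*

At a small scale, two prefixes can attract similar traffic even though the shorter holds a tiny fraction of the longer one's weight. Conditioning then reveals little, and the prefixes behave like separate arms.

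**Assumptions.** The policy knows the tree, the revenues, the horizon and the lower bound $\lambda$. It may offer any subset of items. We assume no bound on the weights or on the no-purchase probability, and no gap between assortments.

## 4 What This Means for the Minimax Rate

The table gives the worst-case regret over trees with at most $M$ nests, depth at most $D$ and any catalogue. It assumes $\lambda\le1/8$ and $T\ge M/\lambda^3$, so that Proposition 6 applies.

| Class | Minimax regret |
|---|---|
| Any fixed $D$, fixed $\lambda$ | $\tilde\Theta(\sqrt{MT})$ |
| $D=T^{o(1)}$, fixed $\lambda$ | $\sqrt M\,T^{1/2+o(1)}$ |
| $D=1$, any $\lambda$ | $\tilde\Theta(\sqrt{MT/\lambda})$ |

The factor $\sqrt N$ suspected by Chen et al. (2021) does occur when scales may be as small as about $1/(N\log N)$. Once the scales are bounded away from zero it disappears, in deep trees as well as shallow ones.

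## 5 Related Work

**Assortment bandits.** The nearest result is that of Chen et al. (2021), whose efficient policy estimates each prefix of each nest separately at depth one. They also introduce revenue rounding, and their Theorem 2 gives the $\Omega(\sqrt{MT})$ lower bound at dissimilarity $1/2$. Chen, Wang and Zhou (2018) remove the catalogue for the multinomial logit model by searching over a single threshold. A tree instead has many interacting thresholds. Under a cardinality constraint, the rate $\tilde\Theta(\sqrt{NT})$ is already tight without nests (Agrawal et al., 2019; Chen and Wang, 2018). Yu, Ma and Zhao (2026) study the different problem of identifying unknown nests.

**Prefixes and conditioning.** The conditioning property within a group is Luce's (1959) choice axiom. Khanbayov and Kurban (2026) apply it to truncation samplers, showing that the distance between two prefixes is the relative mass of the band between their cutoffs. Proposition 3(a) applies this localization along a dyadic chain of cutoffs, with unknown weights.

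**Proof techniques.** Harmonic distributions over run lengths go back to universal restart schedules (Luby, Sinclair and Zuckerman, 1993). Randomly scheduled tests at many lengths also appear in nonstationary bandits (Auer, Gajane and Ortner, 2019). The counting step in Proposition 3(b) is the determinant argument behind linear bandits and the eluder dimension (Abbasi-Yadkori, Pál and Szepesvári, 2011; Russo and Van Roy, 2013). Proposition 6 follows the pattern of the posted-price lower bound of Kleinberg and Leighton (2003).

## 6 Limitations and Conclusion

**Limitations.** Step 1 of the policy is a nonconvex optimization, for which we give no efficient algorithm. The dependence on $\lambda$ is shown to be tight only at depth one. The depth factor in Corollary 5 is polylogarithmic for fixed depth and subpolynomial for depth $T^{o(1)}$. We do not know whether it can be made polynomial in $D$, $L$ and $1/\lambda$ together, and the only obstacle is the count in Proposition 3(c). Our lower bound is for the worst tree in a class, so particular trees may be easier.

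**Conclusion.** With scales bounded away from zero, the regret of learning a nested logit tree of fixed depth is determined, up to logarithms, by the number of nests and the horizon. Adding items to existing nests does not change the rate.

## A Proofs

**Lemma 1(i).** Only the candidate appears in this part, so we omit tildes. Set $\theta_{\mathrm{root}}=z$. For an offered nest $c$ with parent $i$, set
$$\gamma=\lambda_c/\lambda_i,\qquad A=R_c-\theta_i,\qquad\theta_c=\theta_i+(1-\gamma)A.$$
Whenever $\theta_i$ is defined and $c$ is a child nest of $i$, let $h_c(S')=e^{Q_c(S')/\lambda_i}(R_c(S')-\theta_i)$, with value $0$ if $S'$ offers nothing under $c$. We show from the top down that $S$ maximizes each $h_c$.

At the root, $R(S')\le z$ is equivalent to $\sum_ch_c(S')\le z$, with equality exactly for optimal $S'$. The terms depend on disjoint sets of items, so $S$ maximizes each of them.

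Suppose $S$ maximizes $h_c$ and $c$ is offered. Comparison with the empty set gives $A\ge0$. Write $V=e^{Q_c/\lambda_c}$, and use primes for another assortment. If $V'>0$ and
$$V'(R_c'-\theta_c)\ge V(R_c-\theta_c)=\gamma AV,$$
then the weighted AM–GM inequality gives
$$h_c(S')\ge A(V')^{\gamma-1}\big(\gamma V+(1-\gamma)V'\big)\ge AV^\gamma=h_c(S). \tag{4}$$
A strict hypothesis would give a strict conclusion. Hence $S$ maximizes $V(R_c-\theta_c)$.

If $c$ is not a group, this quantity is the sum of $h_{c'}$ over its children, and the induction continues. If $c$ is a group, it equals $\sum_{j\in S\cap c}v_j(r_j-\theta_c)$. So $\theta_c$ is the required threshold, and $\theta_c\ge z$ because every $A$ is nonnegative.

Adding to an offered group $c$ an item of revenue exactly $\theta_c$ leaves this sum unchanged. Applying (4) up the path shows that the enlarged set is still optimal. An inclusion-maximal optimal assortment therefore separates no tie. $\square$

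**Lemma 1(ii).** For each offered nest let
$$w_c=\tilde p_c\,(\tilde R_c-\theta_{\mathrm{pa}(c)})/\tilde\lambda_{\mathrm{pa}(c)}\ge0.$$
By the definition of $\theta_c$, we also have $w_c=\tilde p_c(\tilde R_c-\theta_c)/\tilde\lambda_c$. So if $c$ is not a group, $w_c$ is the sum of $w_{c'}$ over its offered children. Summing over top-level nests gives $\sum_gw_g=z-z(1-\tilde p_0)=z\tilde p_0$. Telescoping the thresholds gives
$$\tilde R_g-z=\sum_{i\in\pi(g)}\tilde\sigma_iw_i/\tilde p_i. \tag{5}$$

Put $a_g=w_gp_0/\tilde p_0$, so that $\sum_ga_g=zp_0\le p_0$. The second bound in (2) follows from (5), since $w_g\le w_i$ for $i\in\pi(g)$ and $\tilde R_g-z\le1$. Both $p_i$ and $w_i$ are sums over the groups below $i$. Exchanging sums twice therefore gives
$$\sum_gp_g(\tilde R_g-z)=\sum_i\tilde\sigma_iw_i\frac{p_i}{\tilde p_i}=\sum_ga_g\sum_{i\in\pi(g)}\tilde\sigma_i\frac{o_i}{\tilde o_i}.$$
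Substituting into $z-R(S)=zp_0-\sum_gp_g(R_g-z)$ gives (3). $\square$

**Lemma 2.** The Bernoulli relative entropy satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. By Chernoff's bound, the true model fails a given test in a given batch with probability at most $2T^{-9}$. There are $T$ batches and $|\mathcal E|\le1+M+MN^2\le3T^3$ tests per batch, so $\Pr(\mathcal G^c)\le1/T$.

If $y_t\ge1/T$, the conditional probability that batch $t$ is long is $1/\lceil1/y_t\rceil\ge y_t/2$. Thus $y_t\le2\Pr(\text{long}\mid\text{past})+1/T$ in every case. The expected number of long batches is at most $\Lambda+1$, so $\mathbb E\sum_ty_t\le2\Lambda+3\le5\Lambda$. $\square$

**Facts used in Proposition 3.** On $\mathcal G$, every candidate chosen after batch $e$ satisfies, under the assortment $S_e$,
$$\big|\sqrt{\tilde p(E)}-\sqrt{p(E)}\big|\le6\sqrt{L/B_e}\qquad(E\in\mathcal E). \tag{6}$$
If $\delta\le1$ and $B_e\tau\ge576L/\delta^2$, the right side is at most $\delta\sqrt\tau/4$. In that case
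$$\tilde p(E)\le e^\delta\max\{p(E),\tau\},\qquad\text{and}\qquad\tilde p(E)\ge e^{-\delta}p(E)\ \text{ if }p(E)\ge\tau. \tag{7}$$

For a visible group, $|\log o_i|\le L$ along its path, so (1) gives $|\log X_k|\le L/\lambda$. Hence $X_k$ lies in one of $J\lesssim L/\lambda$ fixed dyadic ranges $[2^u,2^{u+1})$.

Let $H=\lceil\log_2T\rceil$. We say that a number in $(\eta/2,\eta]$ has *size* $\eta$, for $\eta\in\{1,1/2,\dots,2^{-H}\}$. A number in $[0,1]$ with no size is at most $1/T$.

**Proposition 3(a).** Consider a batch in which $g$ is visible. For $0\le l\le H$, divide the dyadic range containing $X_k$ into $2^l$ equal half-open cells. Let $k_l$ be the least index for which $X_{k_l}$ lies in the same cell as $X_k$. Put $k_{-1}=0$ and $k_{H+1}=k$.

These indices are nondecreasing, and $X_{k_l}\ge X_k/2$ for $l\ge0$. Call $(k_{l-1},k_l]$ the *band* at level $l$. Its share of the weight $X_{k_l}$ is at most $2^{1-l}$. Define
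$$d_l=\max_{k_{l-1}\le j\le k_l}\big|\tilde X_j/\tilde X_{k_l}-X_j/X_{k_l}\big|.$$
For $l\ge1$ and $j\le k_{l-1}$, conditioning gives
$$\frac{X_j}{X_{k_l}}=\frac{X_j}{X_{k_{l-1}}}\cdot\frac{X_{k_{l-1}}}{X_{k_l}}$$
in both models, with all factors in $[0,1]$. By induction, $\kappa_g\le\sum_{l=0}^{H+1}d_l$.

The band at level $l$ is determined by $k$, so it takes at most $N$ values. For $l\le H$ it is also determined by the cell, so it takes at most $J2^l$ values.

Fix $l$ and $\eta$, and let $c=10^{-5}$. Set
$$y_t=c\,p_g\min\{\eta,2^l\eta^2\}/L$$
when $g$ is visible and $d_l$ has size $\eta$, and $y_t=0$ otherwise. We claim that on $\mathcal G$ each band occurs in at most one long batch.

Let $e$ be long. Under $S_e$, the first $k_l$ items have total probability $P\ge p_g/2$. So $\delta=6\sqrt{L/(B_eP)}$ satisfies $\delta^2\le72c\min\{\eta,2^l\eta^2\}\le1/4$. For $k_{l-1}\le j\le k_l$, the number $x=1-X_j/X_{k_l}\le2^{1-l}$ is the ratio of the probabilities of the intervals $(j,k_l]$ and $(0,k_l]$. By (6), its value $\tilde x$ in any later candidate satisfies
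$$|\sqrt{\tilde x}-\sqrt x|\le\frac{\delta(1+\sqrt x)}{1-\delta}\le4\delta.$$
Therefore
$$|\tilde x-x|\le8\delta\sqrt x+16\delta^2\le(96\sqrt c+1152c)\eta<\eta/2.$$
No later error on this band has size $\eta$, which proves the claim.

Now apply Lemma 2. If $\eta\le2^{-l}$, then $l\le H$, and the count $J2^l$ gives
$$\mathbb E\sum_tp_gd_l^2\,\mathbf 1[d_l\text{ has size }\eta]\lesssim JL.$$
If $\eta>2^{-l}$, the count $N$ gives
$$\mathbb E\sum_tp_gd_l\,\mathbf 1[d_l\text{ has size }\eta]\lesssim NL.$$

Let $\beta_g$ be the sum of the $d_l$ of the second kind, and let $\alpha_g$ be the sum of the rest. Both are zero when $g$ is not visible. There are $O(L^2)$ pairs $(l,\eta)$, which gives the bound on $\beta_g$. For $\alpha_g^2$, Cauchy–Schwarz over $l$ costs one more factor $O(L)$, and the terms with no size contribute $O(L^2/T)$. The total is $O(JL^4)$. $\square$

**Proposition 3(b).** Fix $\eta$. Let $n=\lceil CDL\rceil$ for a large absolute constant $C$, and let $\delta=\eta/(64\sqrt n)$. Set $y_t=\mu_g\delta^2/(1152L)$ when $\min\{1,|\zeta_g|\}$ has size $\eta$, and $y_t=0$ otherwise.

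We claim that on $\mathcal G$ each anchor occurs in at most $n$ long batches. Suppose there are $n+1$ with the same anchor, renumbered $0,\dots,n$. In particular $n\le T$. In batch $t$ define
$$x_t=\big(\tilde\lambda_g,(\tilde\sigma_i)_{i\in\pi(g)}\big),\qquad\phi_t=\big(\log(X_k/X_{k_0}),(-\log o_i)_{i\in\pi(g)}\big),$$
and let $f_t(\phi)=\tilde\lambda_g\log\tilde X_{k_0}+\langle x_t,\phi\rangle$. Then $\|x_t\|_1\le2$, $\|x_t\|_2^2\le2$, $\|\phi_t\|_\infty\le L$ and $|f_t(\phi_t)|=|\zeta_g|>\eta/2$.

Take $e<t$. Each coordinate of $\phi_e$ is the logarithm of a ratio of two probabilities of events in $\mathcal E$ under $S_e$. Both probabilities are at least $\mu_g/2$, with $\mu_g$ taken in batch $e$. By (1), $f_t$ vanishes when these probabilities are replaced by those of candidate $t$. By (7) with $\tau=\mu_g/2$, the replacement moves each coordinate by at most $2\delta$. Hence
$$|f_t(\phi_e)|\le4\delta=\frac{\eta}{16\sqrt n}.$$

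Put $\psi_t=\phi_t-\phi_0$ and $G_t=\frac{\eta^2}{64}I+\sum_{1\le e<t}\psi_e\psi_e^\top$. For $1\le t\le n$,
$$|\langle x_t,\psi_t\rangle|\ge\frac\eta4,\qquad x_t^\top G_tx_t\le\frac{\eta^2}{32}+\frac{\eta^2}{64}\le\frac{\eta^2}{16}.$$
Cauchy–Schwarz gives $\psi_t^\top G_t^{-1}\psi_t\ge1$, so $\det G_{t+1}\ge2\det G_t$. Bounding the final determinant by its trace yields
$$2^n\le(1+256nL^2/\eta^2)^{D+1}\le(1+1024T^3L^2)^{D+1}.$$
This is false for large enough $C$, which proves the claim.

There are at most $J$ anchors. By Lemma 2, batches of size $\eta$ contribute $O(Jn^2L)=O(D^2L^4/\lambda)$ to the expectation in (b). Summing over the $O(L)$ sizes proves the bound, since batches with no size contribute at most $1/T$ in total. $\square$

**Proposition 3(c).** Suppose $g$ is overrated and $a_g>0$. All sums over $i$ run along $\pi(g)$. Put
$$\tau=\nu e^{-s}a_g\le p_0,\qquad\bar o_i=\max\{p_i,\tau\}/p_0.$$
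By (2) and $\tilde\sigma_g\ge\nu$, we have $\tau/p_0\le e^{-s}\tilde o_g$, so $\bar o_g\le e^{-s}\tilde o_g$. By (2) again,
$$\sum_i\tilde\sigma_i\bar o_i/\tilde o_i\le1+\tau/a_g\le1+\nu.$$
Applying $\log x\le x-1$ to the terms with $i\ne g$ gives
$$\sum_i\tilde\sigma_i\log\frac{\bar o_i}{\tilde o_i}\le-s\tilde\sigma_g+(1+\nu)-(1-\tilde\sigma_g)\le-(s-2)\nu\le-\frac{\nu s}2.$$
With (1), this says
$$\tilde\lambda_g\log\tilde X_k\ge\sum_i\tilde\sigma_i\log\bar o_i+\frac{\nu s}2. \tag{8}$$

Set $y_t=\tau(\nu/4)^2/(576L)$ in these batches, and $y_t=0$ otherwise. In a long batch $p_0\ge\tau\ge1/T$, so $|\log\bar o_i|\le L$. Label such a batch by $k$ and the sequence
$$\big(\lfloor4(L+\log\bar o_i)/(\nu s)\rfloor\big)_{i\in\pi(g)}.$$
The sequence is nonincreasing down the path and has entries in $\{0,\dots,\lfloor8L/(\nu s)\rfloor\}$. So there are at most $NW_s$ labels.

Suppose that on $\mathcal G$ two long batches $e<t$ share a label. By (7) with $\delta=\nu/4$, the odds of candidate $t$ under $S_e$ are at most $e^{\nu/2}\bar o_i^{(e)}$. Applying (1) to that candidate and $S_e$ gives
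$$\tilde\lambda_g\log\tilde X_k\le\sum_i\tilde\sigma_i\log\bar o_i^{(e)}+\frac\nu2\le\sum_i\tilde\sigma_i\log\bar o_i^{(t)}+\frac{\nu s}4+\frac\nu2.$$
This contradicts (8), because $s\ge4$. Lemma 2 with $\Lambda=NW_s$ completes the proof. $\square$

**Theorem 4.** Let $z^*$ be the true optimal revenue and $z_t$ that of candidate $t$. On $\mathcal G$ we have $z^*\le z_t+1/T$. Also $z^*-R(S_t)\ge0$, and $B_t$ is independent of the past with mean at most $2L$. Hence
$$\mathrm{Reg}_T\le2L\Big(2+\mathbb E\sum_t\big(z_t-R(S_t)\big)\Big). \tag{9}$$

Every item of $S_t$ has revenue at least $z_t$, so $z_t-R(S_t)\le p_0$. Batches with $p_0<1/T$ therefore contribute at most $1$ to the sum. Consider any other batch, and put $A=e^s/\nu$.

In the first sum of (3), an overrated group contributes at most $a_g$. Any other group with a positive contribution has $o_g\ge e^{-s}\tilde o_g$, so (2) gives $a_g\le A\mu_g$. If such a group is not visible, it contributes at most $A/T$. If it is visible, AM–GM and (1) give
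$$1-\sum_{i\in\pi(g)}\tilde\sigma_i\frac{o_i}{\tilde o_i}\le1-e^{-\xi}\le\min\{1,|\xi|\},\qquad\xi=\zeta_g+\tilde\lambda_g\log\frac{X_{k_0}/X_k}{\tilde X_{k_0}/\tilde X_k}.$$
Since $X_{k_0}/X_k\ge1/2$, the last logarithm has absolute value at most $4\kappa_g$ whenever $\kappa_g\le1/4$. So in all cases
$$\min\{1,|\xi|\}\le\min\{1,|\zeta_g|\}+4\kappa_g.$$

In the second sum of (3), a group that is not visible contributes at most $1/T$. A visible group contributes at most $p_g\kappa_g$, by summation by parts over its sorted revenues.

Now use $\kappa_g\le\alpha_g+\beta_g$ and Cauchy–Schwarz, with $\sum_ga_g\le1$ and $\sum_gp_g\le1$:
$$z_t-R(S_t)\lesssim\sqrt{A\sum_g\big(\mu_g\min\{1,\zeta_g^2\}+p_g\alpha_g^2\big)}+A\sum_gp_g\beta_g+\sum_{g\text{ overrated}}a_g+\frac{AM}T.$$
Sum over $t$, take expectations, and apply Cauchy–Schwarz once more. By Proposition 3,
$$\mathbb E\sum_t\big(z_t-R(S_t)\big)\lesssim DL^{5/2}\sqrt{AMT/\lambda}+MNe^s\nu^{-3}L^3W_s.$$
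Substituting into (9) proves the theorem. $\square$

**Corollary 5.** Round each revenue down to the grid $\{0,1/N,\dots,(N-1)/N\}$ and merge ties within groups. This lowers the revenue of every assortment by between $0$ and $1/N$. By Lemma 1(i), merging does not change the rounded optimum. The regret therefore exceeds the bound of Theorem 4 by at most $T/N$.

Take $N=\lceil\sqrt{T/(MZ_s)}\rceil\le T$. If $T\ge MZ_s$, then $MNZ_s+T/N\le3\sqrt{MTZ_s}$. Otherwise $\mathrm{Reg}_T\le T\le\sqrt{MTZ_s}$. In both cases
$$\mathrm{Reg}_T\lesssim e^{s/2}\Big(\frac{DL^{7/2}}{\sqrt{\nu\lambda}}+L^2\sqrt{\frac{W_s}{\nu^3}}\Big)\sqrt{MT}.$$

We have $\binom{m+D}D\le\min\{(m+1)^D,(D+1)^m\}$. The choice $s=4$ gives $W_s\le(3L/\nu)^D$. The choice $s=4+x$ with $x=\sqrt{L\ln(D+1)/\nu}$ gives $e^sW_s\le e^{4+9x}$. Taking the better choice and using $\nu\ge\lambda$ proves the general bound. For $D=1$, take $s=4$ and use $\nu=1$. $\square$

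**Proposition 6.** We build an instance in which all nonempty prefixes tie, and then improve one hidden prefix in each group.

*Base instance.* Let $\rho=\lambda^4$, $f=e^{-4}/(128M)$ and $z=Mf$. In every group take $X_0=0$ and $X_k=(64M)^{-1/\lambda}\rho^{K-k}$ for $1\le k\le K$. Set $r_k=z+m_k$, where
$$v_km_k=f\big(X_k^{1-\lambda}-X_{k-1}^{1-\lambda}\big).$$
The $m_k$ are successive slopes of an increasing concave function, so they are positive and decreasing. Since $\rho^{\lambda K}\ge e^{-4}$, we have $m_1\le1/2$, and all revenues lie in $[0,1]$.

For an offer $I$ within a group, put $X(I)=\sum_{j\in I}v_j$ and
$$F(I)=X(I)^{\lambda-1}\sum_{j\in I}v_jm_j,\qquad F(\emptyset)=0.$$
The sum $\sum_{j\in I}v_jm_j$ is at most the value at $X(I)$ of the piecewise linear interpolant of $x\mapsto fx^{1-\lambda}$ at the points $X_k$. By concavity $F(I)\le f$, with equality for nonempty prefixes. For any weights,
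$$R(S)-z=\frac{\sum_g\big(F_g(S\cap g)-f\big)}{1+\sum_gX(S\cap g)^\lambda}. \tag{10}$$

*Perturbation.* Let $\varepsilon=\frac14\sqrt{MK/T}$ and $\delta=\varepsilon/\lambda\le1/4$. Independently in each group, draw $k$ uniformly from $\{1,\dots,K\}$ and multiply $v_k$ by $1+\delta$. Call an offer *right* if its largest index is $k$, and *wrong* otherwise. The perturbed $F$ has three properties.

- Item $k$ supplies a fraction $y\ge1-\rho^{1-\lambda}\ge1-\lambda/2$ of $\sum_{j\le k}v_jm_j$ in the base instance. Using $1+\delta y\ge(1+\delta)^y$, the prefix ending at $k$ has $F\ge f(1+\delta)^{\lambda/2}\ge f(1+\varepsilon/3)$.
- In a right offer, the weighted mean of the $m_j$ does not increase. So $F\le f(1+\delta)^\lambda\le f(1+\varepsilon)$.
- A wrong offer that omits $k$ is unaffected. If it contains $k$, it also contains some $j>k$, and $v_km_k/(v_jm_j)\le\lambda^2/(1-\lambda^2)$ in the base instance. So every wrong offer has $F\le f(1+\varepsilon/6)$.

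Thus $G_g=\max F_g-f$ lies in $[f\varepsilon/3,f\varepsilon]$. The denominator of (10) lies in $[1,1+1/32]$, so the optimal revenue is at least $z+\sum_gG_g-Mf\varepsilon/32$. An assortment with $w$ wrong offers earns at most $z+\sum_gG_g-wf\varepsilon/6$. Its regret in one round is therefore at least
$$f\varepsilon\,(w/6-M/32). \tag{11}$$

*Information.* Multiplying the odds of an event of probability $q$ by $1+x$, with $x\ge0$, has relative entropy
$$\log(1+qx)-q\log(1+x)\le q(1-q)x^2/2.$$
Indeed, the left side vanishes at $q=0$ and $q=1$, and its second derivative in $q$ is at least $-x^2$.

Fix a group $g$ and the hidden indices of the other groups. Let $P_0$ be the law of the history when $g$ is unperturbed, and $P_k$ its law when $g$ has hidden index $k$. In a round where $g$ is offered, let $q_k$ be the share of item $k$ in the offered base weight. The item with the largest offered index has share at least $1-\rho$, so $\sum_kq_k(1-q_k)\le2\rho$.

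Perturbing item $k$ multiplies the odds of the group by at most $1+\varepsilon q_k$, and multiplies the item's odds within the group by $1+\delta$. By the chain rule, the relative entropies of this round, summed over $k$, are at most
$$p_g(\varepsilon^2+2\rho\delta^2)/2\le\varepsilon^2/M.$$
Hence $\frac1K\sum_k\mathrm{KL}(P_0\|P_k)\le T\varepsilon^2/(MK)=1/16$.

An offer is right for at most one $k$. By Pinsker's inequality, the expected fraction of right offers in group $g$, averaged over $k$, is at most $1/K+\sqrt{1/32}<3/4$. So $w$ averages at least $M/4$, and (11) gives average regret at least $Mf\varepsilon T/96\gtrsim\sqrt{MKT}$. Some choice of hidden indices attains this bound. $\square$
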